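# The optimal trade-off between storage and recomputation in parabolic PDE-constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adjoint gradient computation needs the $n$ states of a forward simulation in reverse order. Data compression saves storage when the trajectory is compressible. Checkpointing always applies, but it keeps about $n^{1/r}$ states when $r$ forward solves are allowed. We show that this rate is far from optimal for parabolic equations, and we find the optimal one. For finite element discretizations of diffusion equations and the Navier–Stokes equations, we determine up to a constant factor the least storage with which any deterministic algorithm can deliver the states to high accuracy using $(r+\eta)n$ time steps, $0<\eta<1$. In dimension $d=2$, with time step $\tau\asymp h^2$, the rate $n^{1/r}$ becomes $n^{1/(2^r-1)}$ up to logarithms. With room for only a constant number of states, a bounded number of forward solves suffices if $\tau\asymp h^\alpha$ and $\alpha<2$, while $\log_{1+d/2}\log(1/h)+O(1)$ solves are necessary and sufficient if $\alpha\ge2$. The algorithm needs neither low rank nor regularity in time. The lower bounds allow arbitrary nonlinear compression and adaptive schedules.

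## 1 Introduction

Gradient methods for optimal control and data assimilation solve a PDE forward in time and an adjoint equation backward in time. The adjoint equation consumes the forward states from last to first. With $m$ spatial unknowns and $n$ time steps, keeping all of them takes $nm$ numbers, which is often more than is available.

Two remedies are in common use. Checkpointing keeps a few states and recomputes the others. The binomial schedules of Griewank [2] and Griewank and Walther [3] are optimal among methods that keep whole states. They need of order $n^{1/r}$ states for a budget of $(r+\eta)n$ steps, and they reach logarithmic storage at the price of logarithmically many forward solves. Lossy compression avoids recomputation [4, 5]. In particular, Li, Singler and He [1] compress the trajectory by incremental proper orthogonal decomposition (iPOD) and bound the resulting gradient error for linear parabolic equations and the Navier–Stokes equations (NSE). Their savings depend on the trajectory having low numerical rank. Checkpoints can also be compressed individually [6] or combined with integration backward in time [7, 8]. These works leave a basic question open: how much storage does a parabolic problem require for a given amount of recomputation, when the trajectory is not assumed to be compressible?

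We answer this question for the two kinds of PDE constraint tested in [1]. The method replaces a checkpoint by a short record of coarse corrections, built incrementally during the forward solve. Replaying the record steers the solver from the zero state to the desired state. A longer replay permits a smaller record. When records are nested, the number of steps that can be reversed grows doubly exponentially with the number of forward solves.

We first bound the size and error of a record using only the energy estimate. We then bound the storage, work and gradient error of the nested algorithm. Finally, we prove that no deterministic algorithm does better. The main results are Theorems 7 and 8. To describe two consequences, put $\chi=1+d/2$ and let the tolerance be a sufficiently high power of $h$. If $\tau\asymp h^2$, the optimal storage for $(r+\eta)n$ steps is, up to logarithms, that of
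$$n^{1/(1+\chi+\dots+\chi^{r-1})}\quad\text{states.}$$
If $d=3$ and $\tau\asymp h$, then $(2+\eta)n$ steps and a constant number of states suffice.

Several ingredients have precedents. The control of fine scales by coarse scales is the principle of determining modes and volume elements [9, 10] and of discrete data assimilation [11]. Recovering turbulence data from stored subsets by renewed simulation is studied numerically in [12, 13]. Encoders that run a copy of the decoder are standard in estimation over finite-rate channels [14]. Our lower bound divides a computation into output epochs, as in [15], and charges operations to disjoint time scales, as in [16]. To our knowledge, the resulting trade-off and both of its bounds are new.

Section 2 fixes the equations and the computational model. Section 3 presents the algorithms, and Section 4 analyzes them and proves their optimality. Section 5 works out explicit rates, and Section 6 concludes.

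## 2 Preliminaries

### 2.1 The discrete PDE constraints

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedron. Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm, and $\log=\log_2$. We use $H_0^1$-conforming finite elements of fixed degree on quasi-uniform meshes of size $h$, and the backward Euler method with $\tau=T/n$. On a space $X_h$ of dimension $m$, with data $u^0,f^1,\dots,f^n\in X_h$, the scheme is
$$\Psi_j(u^j)=u^{j-1},\qquad \Psi_j(v):=v+\tau\big(Av+F(v)-f^j\big),\qquad 1\le j\le n. \tag{1}$$
We consider two problems, with $\nu>0$ fixed.

- **Diffusion.** $X_h$ is a Lagrange space, $F=0$, and $(Av,w)=(\beta\nabla v,\nabla w)$ with $\beta\ge\nu$ bounded and measurable. This includes interface problems.
- **NSE.** $X_h$ is the discretely divergence-free subspace of an inf-sup stable pair, $(Av,w)=\nu(\nabla v,\nabla w)$, and $(F(v),w)=b(v,v,w)$, where $b(u,v,w)=\frac12(u\cdot\nabla v,w)-\frac12(u\cdot\nabla w,v)$.

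Fix $R\ge1$ and $G>0$, and put $K=e^G$. Let $g_j=0$ for diffusion and $g_j=C_*\tau\|\nabla u^j\|^{2d-2}$ for the NSE. The constant $C_*=C_*(\Omega,\nu,R)$ is specified in Appendix A.

**Definition 1.** The data are *admissible* if (1) has a solution with $\|u^j\|\le R$ for $0\le j\le n$, with every $g_j\le\frac12$, and with $\sum_jg_j\le G$.

For the 2D NSE, the energy inequality bounds $\sum_jg_j$ in terms of the data. In 3D this bound is the usual strong-solution condition. The requirement $g_j\le\frac12$ is a step size restriction of the kind imposed in [1, Section 4.2.2].

Fix $p>1$ for diffusion or $p>2$ for the NSE. The tolerance $\varepsilon$ and the word length $L$ satisfy
$$0<\varepsilon\le(n+m^{2/d})^{-p},\qquad L=\log(1/\varepsilon). \tag{2}$$
Thus we reproduce the discrete trajectory to an accuracy finer than both $\tau$ and $h^2$. One state occupies $O(mL)$ bits.

Unless stated otherwise, the positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $\Omega,T,R,G,p$, the coefficients and the finite element family. We assume throughout that $m$ exceeds such a constant. By (2), $L$ is then large as well.

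**Lemma 1.** *The following statements hold for both problems.*

*(a) For admissible data and all $v\in X_h$,*
$$\|v-u^j\|^2+\nu\tau\|\nabla(v-u^j)\|^2\le e^{2g_j}\|\Psi_j(v)-u^{j-1}\|^2. \tag{3}$$
*In particular, the trajectory is unique. Each $\Psi_j$ maps $X_h$ onto itself.*

*(b) There is a constant $C_B$ such that, for admissible data and $\|v-u^j\|\le m^{-2/d}$,*
$$\|\Psi_j(v)-u^{j-1}\|\le\big(1+C_B(\tau m^{2/d}+g_j)\big)\|v-u^j\|. \tag{4}$$

*(c) We have $m\asymp h^{-d}$. The ordered eigenvalues of $A$ satisfy $\lambda_i\asymp i^{2/d}$ for $1\le i\le m$.*

*(d) There is a constant $0<c_0\le1/(2T)$ with the following property. Put $a=c_0$ for diffusion and $a=c_0\sqrt\varepsilon$ for the NSE. All data with $u^0=0$ and $\max_j\|f^j\|\le a$ are admissible, and they satisfy*
$$\|u^j-y^j\|\le\varepsilon,\qquad y^j:=\tau\sum_{i=1}^j(I+\tau A)^{-(j-i+1)}f^i. \tag{5}$$

*Proof.* These follow from standard finite element estimates, given in Appendix A. ∎

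We also need coarse averages. For each integer $N\ge1$ there is an $L^2$-orthogonal projection $\Pi_N$ of rank at most $N$ such that
$$\|v-\Pi_Nv\|\le C_\Omega N^{-1/d}\|\nabla v\|\qquad\text{for all }v\in H_0^1. \tag{6}$$
Indeed, divide a cube containing $\Omega$ into $\lfloor(N/d)^{1/d}\rfloor^d$ equal cubes, and average each component over their intersections with $\Omega$. Extension by zero and the Poincaré inequality on each cube give (6). For $N<d$, take $\Pi_N=0$.

### 2.2 Reversal schemes

**Definition 2.** A *reversal scheme* with storage $S$ is a deterministic machine with at most $2^S$ memory configurations. Its initial configuration depends only on $u^0$. Until the machine halts, its configuration prescribes one of two actions.

- It *calls* a step $j$. The next configuration is an arbitrary function of the present one and $f^j$.
- It *outputs* a vector. This vector and the next configuration are determined by the present one.

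For all admissible data, the outputs must be $\tilde u^n,\dots,\tilde u^1$, in this order, with $\|\tilde u^j-u^j\|\le\varepsilon$. The *work* $W$ is the largest number of calls over all admissible data.

The machine may depend arbitrarily on the mesh, the operators, $n$ and $\varepsilon$. As in checkpointing, neither the read-only problem data nor the scratch space inside a single step is charged. Checkpointing, iPOD, nonlinear compressors, backward integration and their adaptive combinations all fit this model. Compression without recomputation has $W=n$.

Our algorithms use calls only to take time steps. Let $P_h$ be the $L^2$ projection onto $X_h$. For $w\in L^2$, let $\Phi_j(w)$ be a fixed solution $v$ of $\Psi_j(v)=P_hw$. Let $\widehat\Phi_j$ and $\widehat\Psi_j$ denote $\Phi_j$ and $\Psi_j$ followed by deterministic rounding with error at most $\varrho$. For example, one may round coordinates in an orthonormal basis to multiples of $\varrho/\sqrt m$.

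## 3 Incremental records for time-dependent PDE-constrained optimization

As in [1], our example is the data assimilation functional
$$J(u^0)=\frac\tau2\sum_{j=1}^n\|\hat u^j-u^j\|^2+\frac\gamma2\|u^0\|^2,$$
where the $\hat u^j$ are observations. Its gradient is $\gamma u^0-u^{*0}$, where
$$\Psi_j'(u^j)^*\,u^{*(j-1)}=u^{*j}+\tau(P_h\hat u^j-u^j),\qquad u^{*n}=0. \tag{7}$$
A reversal scheme supplies the states in the order that (7) needs them.

The following quantities govern the trade-off:
$$N(s)=\big(n(2^{L/s}-1)\big)^{d/2},\qquad \mu=\frac{m^{2/d}}n\asymp\frac\tau{h^2},\qquad s_*=\frac L{\log(1+\mu)}. \tag{8}$$
The function $N$ is decreasing, $N(s_*)=m$, and $s_*\ge1$ by (2). Also $N(s)\ge L\ln2$ for $s\le n$. For $s\ge s_*$, the value $N(s)$ is comparable to the number of eigenmodes of $A$ that are not damped below $\varepsilon$ within $s$ steps.

Algorithm 1 encodes the state at time $t$. It takes a delay $s\ge1$ and a tolerance $\delta<R$, and it observes approximate states $z^j$ as a forward solve produces them. Its parameters are
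$$\vartheta=2^{-\max\{1,L/(2s)\}},\qquad \Delta=\lceil s/L\rceil,\qquad i_0=\Big\lceil\frac{\log(R/\delta)}{\log(1/\vartheta)}\Big\rceil,\qquad s'=i_0\Delta+1,$$
$$E_i=\max\{\delta,R\vartheta^i\},\qquad N_c=\Big\lceil\Big(\frac{32KC_\Omega}{\vartheta\sqrt{\nu\tau\Delta}}\Big)^d\Big\rceil,\qquad \Pi=\Pi_{N_c}.$$

> **Algorithm 1: Incremental record for time $t$**
>
> 1. Set $j=t-s'$ and $v=0$.
> 2. For each stage $i=1,\dots,i_0$:
>    - Repeat $j\leftarrow j+1$, $v\leftarrow\widehat\Phi_j(v)$ until $\|(I-\Pi)(z^j-v)\|\le E_i/4$.
>    - Round the coefficients of $\Pi(z^j-v)$ in the basis of normalized cell indicators to integer multiples of $E_i/(2\sqrt{N_c})$. Call the resulting function $\zeta$.
>    - Append these integers and the number of steps in this stage to the record. Set $v\leftarrow v+\zeta$.
>
> **Decoding:** Start from zero at time $t-s'$ and replay the recorded steps and corrections. Continue with $\widehat\Phi_j$ up to time $t$.

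Decoding does not use the $z^j$, so each of them can be discarded once it has been observed.

Algorithm 2 nests these records. It takes integer block lengths $\ell_1\le\dots\le\ell_{q+1}=n$, together with delays $s_k$ and tolerances $\delta_k$ for $1\le k\le q$. It starts with $k=q+1$ on $(0,n]$, with the rounded $u^0$ serving as the record.

> **Algorithm 2: Reversal of $(t_0,t_1]$ at level $k$, given a record for $t_0$**
>
> 1. Decode the record to obtain $z^{t_0}$. Sweep forward by $z^j=\widehat\Phi_j(z^{j-1})$ for $t_0<j\le t_1$.
> 2. If $k>1$, run Algorithm 1 during the sweep, with parameters $s_{k-1},\delta_{k-1}$, for each time $t_0+i\ell_{k-1}<t_1$ with $i\ge1$. These times cut $(t_0,t_1]$ into blocks. Reverse the blocks at level $k-1$, from last to first. The first block reuses the given record. Then erase the new records.
> 3. If $k=1$, use one of two variants.
>    - **(A)** Keep every state of the sweep and output them in reverse order.
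>    - **(B)** Keep only $z^{t_1},z^{t_1-\lceil s_*\rceil},z^{t_1-2\lceil s_*\rceil},\dots$. Output in reverse order, obtaining the states in between by applying the maps $\widehat\Psi_j$ successively from the nearest later kept state.

**Remark 1.** The time stepper is used without modification. Apart from time steps, the algorithms only compute norms and cell averages, and round and add vectors. This takes $O(m)$ arithmetic operations per step.

## 4 Analysis of storage and recomputation

We analyze one record, then the nested algorithm, and then an arbitrary reversal scheme. The last subsection matches the upper and lower bounds.

### 4.1 Error and size of a record

**Lemma 2.** *Let the data be admissible, $v^{t_0}\in L^2$, and $v^j=\widehat\Phi_j(v^{j-1})$ for $t_0<j\le t_1$. Put $E=K(\|v^{t_0}-u^{t_0}\|+n\varrho)$. Then $\|v^j-u^j\|\le E$ for all these $j$, and*
$$\min_{t_0<j\le t_1}\|(I-\Pi_N)(v^j-u^j)\|\le\frac{C_\Omega N^{-1/d}E}{\sqrt{\nu\tau(t_1-t_0)}}+\varrho. \tag{9}$$

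*Proof.* Let $e^j=\Phi_j(v^{j-1})-u^j$ and
$$D_j^2=\|v^j-u^j\|^2+\nu\tau\sum_{t_0<i\le j}\|\nabla e^i\|^2.$$
By (3) and the triangle inequality, $D_j\le e^{g_j}D_{j-1}+\varrho$. Hence $D_j\le E$. In particular, some $j$ satisfies $\|\nabla e^j\|^2\le E^2/(\nu\tau(t_1-t_0))$. Applying (6) to this $e^j$ gives (9). ∎

The energy estimate does not identify the step at which the error is smooth. This is why Algorithm 1 selects its correction times by a test.

**Theorem 3.** *Fix a constant $C'$. Let $1\le s\le n$, $16n\varrho\le\delta<R$ and $\log(R/\delta)\le C'L$. Then $s'\le C_0s$. Suppose also that the data are admissible, that $s'\le t\le n$, and that $\|z^j-u^j\|\le\delta/8$ for $t-s'<j\le t$. Then Algorithm 1 produces a record of at most $CLN(s)$ bits. Encoding and decoding each take at most $s'$ calls, and the decoded state is within $2K\delta$ of $u^t$. The constants $C$ and $C_0\ge1$ may depend on $C'$.*

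*Proof.* We have $i_0\le1+C'\min\{L,2s\}$, which gives $s'\le C_0s$.

We claim that stage $i$ takes at most $\Delta$ steps and ends with $\|v-u^j\|\le E_i$. The initial error is at most $R=E_0$. Suppose that stage $i$ starts with error at most $E_{i-1}$, and note that $\vartheta E_{i-1}\le E_i$. Lemma 2 applies with $E\le2KE_{i-1}$. By the choice of $N_c$, one of the next $\Delta$ uncorrected steps satisfies
$$\|(I-\Pi)(v-u^j)\|\le\vartheta E_{i-1}/16+\varrho\le E_i/8.$$
Since $\|z^j-u^j\|\le E_i/8$, the test succeeds at that step or earlier. At the first success, rounding changes $\Pi(z^j-v)$ by at most $E_i/4$. Therefore
$$\|v+\zeta-u^j\|\le E_i/4+E_i/4+\delta/8\le E_i,$$
which proves the claim. The last stage thus ends before time $t$ with error at most $E_{i_0}=\delta$. The decoder reproduces these computations exactly. By Lemma 2, its final error is at most $2K\delta$.

It remains to count bits. If $s\le L/2$, then $\Delta=1$ and $\vartheta^{-2}=2^{L/s}\le\frac43(2^{L/s}-1)$. Otherwise $\vartheta^{-2}=4$ and $1/\Delta\le L/s\le(2^{L/s}-1)/\ln2$. In both cases $N_c\le CN(s)$.

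In stage $i$ we have $\|\Pi(z^j-v)\|\le3KE_i/\vartheta$. Pad the list of integers with zeros to length $N_c$. By Cauchy–Schwarz, their mean absolute value is at most $7K/\vartheta$. The Elias gamma code [17], with a sign bit, represents an integer $x$ in at most $2\log(1+|x|)+2$ bits. By concavity, the list takes $O(N_c\log(1/\vartheta))$ bits. Since $i_0\log(1/\vartheta)\le CL$, all lists together take $O(LN(s))$ bits. The stage lengths take $O(i_0\log(\Delta+1))=O(L^2)$ bits, which is also $O(LN(s))$. ∎

### 4.2 Storage, work and gradient error

Define
$$\Gamma=e^{C_BG}(1+C_BT\mu)^{s_*},\qquad \varepsilon_k=\frac{\varepsilon}{\Gamma(32K^2)^k},\qquad \delta_k=\frac{\varepsilon_k}{2K},\qquad \varrho=\frac{\varepsilon_{q+1}}n. \tag{10}$$
Bernoulli's inequality and $(1+\mu)^{s_*}=2^L$ give $\log\Gamma\le CL$. Hence, for all $q\le L$, we have $\log(R/\varrho)\le C'L$ with a single constant $C'$. We fix the corresponding $C_0$ from Theorem 3.

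**Theorem 4.** *Let $0\le q\le L$ and $\ell_1\le\dots\le\ell_{q+1}=n$. Suppose that $s_k\ge s_*$ and $C_0s_k\le\ell_k$ for $1\le k\le q$. With the parameters (10), variant (A) of Algorithm 2 is a reversal scheme with*
$$\frac Wn\le q+1+C_0\sum_{k=1}^q(k+1)\frac{s_k}{\ell_k},\qquad \frac SL\le C\Big(m\ell_1+\sum_{k=1}^q\frac{\ell_{k+1}}{\ell_k}N(s_k)\Big). \tag{11}$$
*The same holds for variant (B), with the bound on $W/n$ increased by $1$ and with $m\ell_1$ replaced by $m(1+\ell_1/s_*)$.*

*Proof.* *Accuracy.* We show by downward induction that every record passed to level $k$ decodes with error at most $\varepsilon_k$. This is clear for $k=q+1$.

If it holds at level $k+1$, Lemma 2 bounds the error of the sweeps at that level by $2K\varepsilon_{k+1}=\delta_k/8$. Also $16n\varrho\le\delta_k$. Since $C_0s_k\le\ell_k$, the intervals on which the new records are built are disjoint and lie inside the sweep. By Theorem 3, these records decode with error at most $2K\delta_k=\varepsilon_k$. A reused record has error at most $\varepsilon_{k+1}\le\varepsilon_k$. This completes the induction.

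The sweeps at level $1$ have error at most $2K\varepsilon_1\le\varepsilon$, which settles (A). Variant (B) takes at most $s_*$ consecutive backward steps. The product of the corresponding factors in (4) is at most $\Gamma$. By induction over these steps, the errors are at most
$$\Gamma(2K\varepsilon_1+n\varrho)\le\varepsilon\le m^{-2/d},$$
so (4) remains applicable and the outputs are accurate.

*Work.* The intervals at each level partition $(0,n]$, so the sweeps take $(q+1)n$ calls. Fewer than $n/\ell_k$ records are created for level $k$. Each is encoded once and decoded at most once at each of the levels $k,\dots,1$. Each such operation takes at most $C_0s_k$ calls. Variant (B) adds at most $n$ backward steps.

*Storage.* At any moment at most $\ell_{k+1}/\ell_k$ records created for level $k$ are present. Level $1$ keeps at most $\ell_1$ states in (A) and at most $1+\ell_1/s_*$ states in (B). A bounded number of working vectors is shared by all levels. All these vectors have norm $O(1)$, so each takes $O(mL)$ bits. The counters take $O(L)$ bits per level. Theorem 3 now gives (11). ∎

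**Remark 2.** Apart from the bound $\|u^j\|\le R$ and solvability of each step, variant (A) uses the equation only through (3). It therefore applies to any one-step method with that stability property. Examples include backward Euler for nonsymmetric operators with merely measurable time-dependent coefficients, under a Gårding inequality and for small $\tau$. Variant (B) also uses (4).

Let $C_F$ be the Lipschitz constant of $F'$ on $(X_h,\|\cdot\|)$. It is zero for diffusion and $O(h^{-1-d/2})$ for the NSE, by (18) below. Thus (2) gives $2KTC_F\varepsilon\le1$.

**Theorem 5.** *Let the data be admissible, and solve (7) with the outputs of a reversal scheme in place of the $u^j$. The gradient error $\xi$ satisfies*
$$\|\xi\|\le2KT(1+C_FP)\,\varepsilon,\qquad P=K\tau\sum_{j=1}^n\|\hat u^j-u^j\|.$$

*Proof.* The perturbation argument is in Appendix B. ∎

A bound of this form is the input to the inexact gradient analysis of [1, Section 4.3]. Any prescribed algebraic gradient accuracy is obtained with $L=O(\log(nm))$.

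### 4.3 A lower bound for all reversal schemes

The next result shows that a scheme with little storage must call almost every step once on each of several time scales.

**Theorem 6.** *Every reversal scheme has $S\ge cmL$. Moreover, there is a constant $C_1\ge2$ with the following property. Let $q\ge0$ and $C_1\le s_1\le\dots\le s_{q+1}\le n$, with $s_1\ge s_*$ if $q\ge1$. Then every reversal scheme satisfies*
$$\frac Wn\ge q+2-\frac{s_{q+1}}n-\frac{CS}L\Big(\frac1{ms_1}+\sum_{k=1}^q\frac{s_k}{s_{k+1}N(s_k)}\Big). \tag{12}$$
*The constants do not depend on $q$.*

*Proof.* **Step 1: random data.** Put $4\kappa=1-1/p$ for diffusion and $4\kappa=\frac12-1/p$ for the NSE. By (2), the amplitude in Lemma 1(d) satisfies
$$a/(n+m^{2/d})\ge c_0\varepsilon^{1-4\kappa}.$$
Fix an orthonormal eigenbasis of $A$. A *band* is the span of the eigenvectors with indices $2^{l-1},\dots,2^l-1$, where $l\ge1$ and $2^l-1\le m$. There are at most $2L$ bands.

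Put $a'=a/\sqrt{2L}$. In the ball of radius $a'$ in each band $\mathcal B$, choose a maximal set $\mathcal P_{\mathcal B}$ of points at mutual distance at least $a'\varepsilon^\kappa$. Comparing volumes gives
$$|\mathcal P_{\mathcal B}|\ge2^{\kappa L\dim\mathcal B}.$$
Let $u^0=0$ and $f^j=\sum_{\mathcal B}f^j_{\mathcal B}$, where all the components $f^j_{\mathcal B}$ are independent and uniform in $\mathcal P_{\mathcal B}$. These data are admissible by Lemma 1(d).

We use two facts. First, if two such data sets lead to the same output $\tilde u^i$, then by (5) their linear solutions satisfy
$$\|y^i-\bar y^i\|\le4\varepsilon. \tag{13}$$
Second, let $t\ge0$, and suppose that $(1+\tau\lambda)^t\le\varepsilon^{-\kappa}$ for all eigenvalues of a band $\mathcal B$. If $\phi$ is the difference of two distinct points of $\mathcal P_{\mathcal B}$, then
$$\|\tau(I+\tau A)^{-t-1}\phi\|\ge\frac{a'\varepsilon^{2\kappa}}{\tau^{-1}+\lambda_m}\ge cL^{-1/2}\varepsilon^{1-2\kappa}>5\varepsilon. \tag{14}$$

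**Step 2: scales.** Put $N_0=m$ and $N_k=N(s_k)$ for $1\le k\le q$. Since $m$ and $L$ are large, $8/\kappa\le N_k\le m$. Let $\mathcal B_k$ be the highest band whose indices are all at most $N_k$. Its dimension and all its indices exceed $N_k/4$.

Vary only $f^n_{\mathcal B_0}$. By (13) and (14) with $t=0$, the resulting outputs $\tilde u^n$ are distinct. Hence $S\ge\kappa mL/4$, which is the first assertion.

For $k\ge1$, the eigenvalues of $\mathcal B_k$ satisfy $\tau\lambda\asymp2^{L/s_k}-1$. Bernoulli's inequality gives constants $c_2\le1\le C_2$ with
$$2^{c_2L/s_k}\le1+\tau\lambda\le2^{C_2L/s_k}.$$
Take $C_1=2C_2/\kappa$. For $1\le k\le q+1$, put $w_k=\lfloor\kappa s_k/C_2\rfloor$ and $D_k=\lceil s_k/c_2\rceil$. Then $w_k\asymp D_k\asymp s_k$ and $1\le w_k\le s_k$. For $1\le k\le q$, the eigenvalues of $\mathcal B_k$ satisfy
$$(1+\tau\lambda)^{w_k}\le\varepsilon^{-\kappa},\qquad(1+\tau\lambda)^{-D_k}\le\varepsilon. \tag{15}$$

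A call of step $j$, made while the next output is $\tilde u^i$, has *lag* $i-j$. We count calls separately in the $q+2$ disjoint ranges of lags
$$(-\infty,w_1),\quad[w_1,w_2),\quad\dots,\quad[w_q,w_{q+1}),\quad[w_{q+1},\infty).$$

**Step 3: the last range.** Every step $j$ is called before the first output. Otherwise we could change the lowest-band component of $f^j$ without changing $\tilde u^n$. That would contradict (13) and (14), because $(1+\tau\lambda_1)^n\le e^{T\lambda_1}\le\varepsilon^{-\kappa}$. Such a call has lag $n-j$. The last range therefore contains at least $n-s_{q+1}$ calls.

**Step 4: the range $[w_k,w_{k+1})$.** Partition $\{1,\dots,n\}$ into at most $2n/w_{k+1}$ intervals, each with at most $w_{k+1}$ indices. Fix one interval, with right endpoint $t$. Its *epoch* is the part of the run during which the index of the next output lies in the interval.

Consider the indices $j$ of the interval with $j+w_k\le t$. Call such an index *missed* if step $j$ is not called in this epoch before $\tilde u^{j+w_k}$ is output. Each such index that is not missed contributes a call with lag in $[w_k,w_{k+1})$.

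From the missed indices, select greedily from left to right a set $H$ whose elements are at least $D_k$ apart. There are at most $D_k|H|$ missed indices. We claim that the data are determined by:

1. the memory configuration at the start of the epoch;
2. the set $H$;
3. all components other than $f^j_{\mathcal B_k}$ with $j\in H$.

Suppose that two different data sets share these three items. Let $j\in H$ be the largest index at which they differ. All indices at which they differ are missed and are at most $j$. None of them is therefore called in the epoch before the output with index $j+w_k$. The two runs coincide from the start of the epoch through that output, so (13) holds with $i=j+w_k$.

Now subtract the two sums (5) at time $j+w_k$. By (14) and (15), the term with index $j$ has norm greater than $5\varepsilon$. The other nonzero terms have indices at most $j-D_k$. By (15), their total norm is at most $2aT\varepsilon\le\varepsilon$. This contradicts (13) and proves the claim.

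There are at most $n^i$ sets $H$ of size $i$. Since $\log n\le L$ and $N_k\ge8/\kappa$, the claim gives
$$\Pr(|H|=i)\le2^S\,n^i\,2^{-i\kappa LN_k/4}\le2^{S-i\kappa LN_k/8}.$$
Summing the geometric tail and using $S\ge cN_kL$, we obtain
$$\mathbb E|H|\le\frac{8S}{\kappa LN_k}+3\le\frac{CS}{LN_k}. \tag{16}$$
At most $w_k$ indices per interval were left out of consideration. The expected number of calls in this range is thus at least
$$n-\frac{2n}{w_{k+1}}\Big(w_k+D_k\frac{CS}{LN_k}\Big)\ge n-\frac{CnS}L\,\frac{s_k}{s_{k+1}N_k}.$$

**Step 5: the first range.** Use at most $2n/w_1$ intervals, each with at most $w_1$ indices. Let $H$ consist of all indices of an interval that are never called in its epoch. Every other index of the interval contributes a call with lag less than $w_1$.

The claim of Step 4 holds again, now with $\mathcal B_0$. Indeed, two data sets sharing the three items give identical runs throughout the epoch. At the smallest index where they differ, (13) contradicts (14) with $t=0$. Hence (16) holds with $N_0=m$. The expected number of calls in this range is at least $n-CnS/(Lms_1)$.

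The sum of the $q+2$ expectations is at most $W$, which proves (12). ∎

### 4.4 The optimal trade-off

A budget of $M$ words holds about $M/N(s)$ records of delay $s$. Spaced about $s$ steps apart, they cover about $Ms/N(s)$ steps. This leads to the following definition.

**Definition 3.** For $M\ge m$, put
$$n_1(M)=\max\{M/m,\,s_*\},\qquad n_{k+1}(M)=\frac{M\,n_k(M)}{N(n_k(M))}.$$
Let $M_1=nm$. For $r\ge2$, let $M_r$ be the least $M\ge m$ with $n_r(M)\ge n$.

Each $n_k$ is continuous, nondecreasing and unbounded in $M$, so $M_r$ exists. Also $n_{k+1}\ge(M/m)\,n_k$.

**Theorem 7.** *Fix an integer $r\ge1$ and $0<\eta<1$. Under (2), the least storage of a reversal scheme with $W\le(r+\eta)n$ satisfies*
$$S_{\min}\asymp L\,M_r.$$
*The constants, including the threshold for $m$, may also depend on $r$ and $\eta$.*

*Proof.* Write $M=M_r$ and $n_k=n_k(M)$.

*Upper bound.* For $r=1$, use variant (A) with $q=0$. For $r\ge2$, put $x=C_0r^2/\eta$.

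Suppose first that $M/m\ge s_*$. Take $s_k=n_k$ and $\ell_k=\lceil xs_k\rceil$. Let $q$ be the number of indices with $\ell_k<n$, and reset $\ell_{q+1}=n$. Since $n_r\ge n$, we have $q\le r-1$. Moreover,
$$m\ell_1\le2xM,\qquad\frac{\ell_{k+1}}{\ell_k}N(s_k)\le2M.$$
Theorem 4 with variant (A) gives $W\le(r+\eta)n$ and $S\le CLM$.

If $M/m<s_*$, then $n_2=s_*M/m$. Make the same construction with $s_k=n_{k+1}$. Now $q\le r-2$ and $m\ell_1/s_*\le2xM$. Variant (B) gives the same bounds.

*Lower bound.* If $M\le2C_1m/(1-\eta)$, the bound $S\ge cmL$ suffices. Otherwise $M>m$, so for $r\ge2$ continuity gives $n_r=n$. Apply Theorem 6 with
$$q=r-1,\qquad s_k=n_k\ \ (k<r),\qquad s_r=(1-\eta)n/2.$$
For $r\ge2$ its hypotheses follow from $n_1=\max\{M/m,s_*\}$ and $n_{r-1}\le nm/M$. For $r=1$ they follow from $n=M/m$. Each of the $r$ terms in parentheses in (12) is at most $2/((1-\eta)M)$. Hence
$$\frac{1-\eta}2\le\frac{CrS}{(1-\eta)LM},$$
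which gives $S\ge cLM$. ∎

The next theorem fixes the storage instead and lets the number of forward solves grow.

**Theorem 8.** *There is a constant $\sigma_0$ with the following property. Assume (2) and $L\le m^{1/d}$, and let $\sigma\ge\sigma_0$. The least work of a reversal scheme with $S\le\sigma mL$ satisfies*
$$\frac{W_{\min}}n=\log_\chi\Big(1+\frac{\log m}{\log\big(\sigma(2+\mu)\big)}\Big)+O(1),\qquad\chi=1+\frac d2,$$
*uniformly in $\sigma,n,m$ and $\varepsilon$. The upper bound does not need $L\le m^{1/d}$.*

*Proof.* Put $Y=2+\mu$. For $x\ge2$,
$$\frac\mu{xY}\le\frac{\ln(1+\mu)}x\le(1+\mu)^{1/x}-1\le\frac2x\big(\sqrt{1+\mu}-1\big)\le\frac{2\mu}{x\sqrt Y},$$
where the third inequality follows from convexity of the exponential. By (8),
$$(xY)^{-d/2}\le\frac{N(xs_*)}m\le\big(x\sqrt Y/2\big)^{-d/2}. \tag{17}$$

*Upper bound.* For $\sigma'\ge1$, define
$$\omega_k=2^{k+1}(\sigma'\sqrt Y)^{\chi^{k-1}},\qquad s_k=\frac{2\omega_ks_*}{\sqrt Y},\qquad\ell_k=\lceil C_02^ks_k\rceil.$$
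Let $q$ be the number of indices with $\ell_k<n$, and reset $\ell_{q+1}=n$. Then $q\le\log n\le L$ and $s_1=8\sigma's_*$. By (17) and $\chi\ge2$,
$$\frac{\ell_{k+1}}{\ell_k}N(s_k)\le4m\frac{\omega_{k+1}}{\omega_k^\chi}\le4m\,2^{-k}.$$
Theorem 4 with variant (B) gives $S\le C_3\sigma'mL$, for a constant $C_3\ge1$, and $W/n\le q+C$. Take $\sigma_0=C_3$ and $\sigma'=\sigma/C_3$.

If $q\ge1$, then
$$(\sigma'\sqrt Y)^{\chi^{q-1}-1}\le\frac{s_q}{s_*}\le\frac n{s_*}\le\frac{2m^{2/d}}L\le m.$$
Since $\log(\sigma'\sqrt Y)\ge c\log(\sigma Y)$, this is the required bound on $q$.

*Lower bound.* Put $Z=4C_1\sigma^2Y$, and now define
$$\omega_k=\sigma^{-1}2^{-k-1}Z^{\chi^{k-1}},\qquad s_k=\omega_ks_*/Y.$$
This sequence increases, and $s_1=C_1\sigma s_*$. By (17),
$$\frac{m\,s_k}{s_{k+1}N(s_k)}\le\frac{\omega_k^\chi}{\omega_{k+1}}\le\frac{2^{-k}}\sigma.$$
Let $Q$ be the number of indices with $s_k\le n$. If $Q\ge1$, Theorem 6 with $q=Q-1$ gives $W/n\ge Q-C$. This is trivial if $Q=0$. Finally, $s_{Q+1}>n$ implies
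$$Z^{\chi^Q}\ge\omega_{Q+1}>\frac{nY}{s_*}\ge\frac{m^{2/d}}L\ge m^{1/d}.$$
Thus $\chi^Q\ge\max\{1,\,c\log m/\log(\sigma Y)\}$, which proves the lower bound. ∎

## 5 Explicit rates

We now evaluate Theorem 7 for the usual relations between the time step and the mesh size. Put
$$\theta_r=\frac1{1+\chi^{-1}+\dots+\chi^{1-r}},\qquad\alpha_r=2-2\chi^{1-r}.$$

**Corollary 9.** *Let $r\ge2$, let $\tau\asymp h^\alpha$ with $0<\alpha\le2$, and let $\varepsilon$ be a fixed power of $h$ satisfying (2). As $h\to0$, the least storage for $(r+\eta)n$ calls satisfies*
$$\frac{S_{\min}}L\asymp\begin{cases}m,&\alpha<\alpha_r,\\[2pt]\big(nm\,L^{1-\chi^{1-r}}\big)^{\theta_r},&\alpha>\alpha_r.\end{cases}$$
*The constants may depend on all the fixed parameters.*

*Proof.* Suppose that $n_1=M/m$ and that $N(s)\asymp(n\Lambda/s)^{d/2}$ for all $s\ge n_1$. Then $x_k=n_k/(n\Lambda)$ satisfies $x_{k+1}\asymp Mx_k^\chi$. Consequently,
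$$\frac{n_r}n\asymp\Big(\frac M{M(\Lambda)}\Big)^{1+\chi+\dots+\chi^{r-1}},\qquad M(\Lambda):=\big(nm\Lambda^{1-\chi^{1-r}}\big)^{\theta_r}.$$
The upper bound on $N$ alone gives the lower bound on $n_r$. Note also that $(nm)^{\theta_r}/m\asymp h^{-\theta_r(\alpha-\alpha_r)}$.

Let $\alpha>\alpha_r$. If $M$ is any fixed multiple of $M(L)$, then $M/m$ eventually exceeds both $L$ and $s_*=O(L)$. The calculation applies with $\Lambda=L$, and monotonicity in $M$ gives $M_r\asymp M(L)$.

Let $\alpha<\alpha_r$. Then $s_*$ is bounded. Take $M=\sigma m$ with a constant $\sigma\ge s_*$, and put $\Lambda=\sigma2^{L/\sigma}$. Convexity gives $N(s)\le(n\Lambda/s)^{d/2}$ for $s\ge\sigma$. For $\sigma$ large enough, $M(\Lambda)=o(m)$. Hence $n_r\ge n$ for small $h$, and $M_r\asymp m$. ∎

Table 1 gives the optimal storage measured in states, that is, $S_{\min}/(mL)$. The borderline entry $O(\log n)$ follows by taking $M=mL$ in Definition 3.

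**Table 1.** Stored states for $(r+\eta)n$ time steps. Logarithmic factors are omitted in the two columns with $\tau\asymp h^2$.

| $r$ | Binomial checkpointing | $\tau\asymp h^2$, $d=2$ | $\tau\asymp h^2$, $d=3$ | $\tau\asymp h$, $d=2$ | $\tau\asymp h$, $d=3$ |
|---|---|---|---|---|---|
| 1 | $n$ | $n$ | $n$ | $n$ | $n$ |
| 2 | $n^{1/2}$ | $n^{1/3}$ | $n^{2/7}$ | $O(\log n)$ | $O(1)$ |
| 3 | $n^{1/3}$ | $n^{1/7}$ | $n^{4/39}$ | $O(1)$ | $O(1)$ |
| 4 | $n^{1/4}$ | $n^{1/15}$ | $n^{8/203}$ | $O(1)$ | $O(1)$ |

Since $\alpha_r\to2$, every $\alpha<2$ permits a constant number of states together with a constant number of forward solves. For $\alpha\ge2$ the quantity $\mu$ is bounded. Theorem 8 then shows that storage for a sufficiently large fixed number of states requires $\log_\chi\log(1/h)+O(1)$ forward solves, and that this many suffice.

**Remark 3.** The lower bounds concern the task performed by checkpointing and iPOD, namely delivering the forward states. They are worst-case bounds over the forcing, at the tolerances (2). They do not rule out savings for particular low-rank trajectories, such as those observed in [1], or methods that obtain a gradient without the states. The upper bounds hold for all admissible data. Their constants contain powers of the Gronwall factor $K$, which can be large at small viscosity. All results here are asymptotic, and we report no numerical experiments.

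## 6 Conclusion

We determined the trade-off between storage and recomputation for reversing discretized diffusion and Navier–Stokes trajectories. For a fixed budget of $(r+\eta)n$ steps, the optimal storage is known up to a constant factor. For a given storage, the optimal number of forward solves is known up to an additive constant. Compression without recomputation saves at most a constant factor in the worst case, while checkpointing whole states can miss the optimum by a power of $n$. Nested incremental records attain the optimum. The corresponding trade-off at tolerances coarser than (2) remains open.

## Appendix A: Proof of Lemma 1

(a) We have $(\Psi_j(v)-w,v)\ge\|v\|^2-\|w+\tau f^j\|\|v\|$. Brouwer's theorem therefore gives surjectivity.

Write $u=u^j$ and $e=v-u$. For the NSE, skew-symmetry gives $(F(v)-F(u),e)=b(e,u,e)$. The Hölder, Sobolev and Ladyzhenskaya inequalities yield
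$$|b(e,u,e)|\le C\begin{cases}\|\nabla u\|\|e\|\|\nabla e\|+R^{1/2}\|\nabla u\|^{1/2}\|e\|^{1/2}\|\nabla e\|^{3/2},&d=2,\\ \|\nabla u\|\|e\|^{1/2}\|\nabla e\|^{3/2},&d=3.\end{cases}$$
By Young's inequality, there is a constant $C_*$ such that
$$|b(e,u,e)|\le\frac\nu2\|\nabla e\|^2+\frac{C_*}2\|\nabla u\|^{2d-2}\|e\|^2.$$
For either problem, testing $\Psi_j(v)-\Psi_j(u)$ with $e$ now gives
$$(1-g_j)\|e\|^2+\nu\tau\|\nabla e\|^2\le\|\Psi_j(v)-u^{j-1}\|^2.$$
Since $(1-g_j)^{-1}\le e^{2g_j}$, this proves (3).

(c) The span of the first $i\ge2$ eigenvectors contains a nonzero $v$ with $\Pi_{i-1}v=0$. Thus (6) gives $\lambda_i\ge ci^{2/d}$. For $i=1$, use the Poincaré inequality. Also $m\le Ch^{-d}$, and the inverse inequality gives $\lambda_m\le Ch^{-2}$.

For the upper bound on $\lambda_i$, choose $i$ disjoint balls in $\Omega$ of radius $\rho\asymp i^{-1/d}$. Place a rescaled copy $\psi$ of a fixed smooth bump in each. Let $\mathcal Z$ be the span of the functions $\partial_1\psi$ for diffusion. For the NSE, use the divergence-free fields $(\partial_2\psi,-\partial_1\psi)$, with third component zero if $d=3$. Scaling and integration by parts give, for $z\in\mathcal Z$ and $v\in H_0^1$,
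$$\|\nabla z\|\le C\rho^{-1}\|z\|,\qquad|z|_{H^2}\le C\rho^{-2}\|z\|,\qquad|(z,v)|\le C\rho\|z\|\|\nabla v\|.$$
Let $z_h$ be the $H_0^1$-orthogonal projection of $z$ onto $X_h$. Then $\|\nabla(z-z_h)\|\le Ch|z|_{H^2}$. For the NSE this uses the fact that, under the inf-sup condition, a divergence-free field is approximated from $X_h$ as well as from the full velocity space, up to a constant [18, Chapter II]. Hence
$$(z_h,z)\ge(1-Ch/\rho)\|z\|^2\ge\tfrac12\|z\|^2\qquad\text{if }i\le ch^{-d}.$$
For such $i$, the projections form an $i$-dimensional subspace of $X_h$ on which $\|\nabla z_h\|\le C\rho^{-1}\|z_h\|$. This shows that $m\ge ch^{-d}$, and the min-max principle gives $\lambda_i\le Ci^{2/d}$. For larger $i$, use $\lambda_m\le Ch^{-2}$.

(b) By (c), $\|Ae\|\le Cm^{2/d}\|e\|$. Inverse inequalities give
$$|b(x,y,w)|\le Ch^{-1-d/2}\|x\|\|y\|\|w\|,\qquad x,y,w\in X_h. \tag{18}$$
Expand $(F(v)-F(u),w)=b(e,u,w)+b(u,e,w)+b(e,e,w)$. Since $\|e\|\le Ch^2$, the last term is at most $Ch^{-2}\|e\|\|w\|$. For $d=2$, (18) and $\|u\|\le R$ give the same bound for the other two terms. For $d=3$, we use $\|u\|_{L^6}\le C\|\nabla u\|$ and inverse inequalities to bound them by
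$$Ch^{-3/2}\|\nabla u\|\|e\|\|w\|\le C\big(h^{-2}+\|\nabla u\|^4\big)\|e\|\|w\|.$$
This proves (4).

(d) For diffusion, $u^j=y^j$ and $\|y^j\|\le Ta\le\frac12$.

For the NSE, testing the linear scheme with $Ay^j$ gives $\|\nabla y^j\|\le Ca$. Take any solution of (1) and put $e^j=u^j-y^j$. Then
$$|(F(u^j),e^j)|=|b(e^j,y^j,e^j)+b(y^j,y^j,e^j)|\le Ca\|\nabla e^j\|^2+Ca^2\|\nabla e^j\|.$$
For small $c_0$, the energy estimate for $e^j$ gives
$$\max_j\|e^j\|^2+\nu\tau\sum_j\|\nabla e^j\|^2\le Ca^4.$$
Thus $\|e^j\|\le Cc_0^2\varepsilon$. Moreover,
$$\tau\sum_j\|\nabla u^j\|^2\le Ca^2,\qquad\tau\sum_j\|\nabla u^j\|^4\le C(a^4+a^8/\tau)\le Cc_0^4,$$
where we used $n\varepsilon\le1$. A sufficiently small $c_0$ gives both (5) and admissibility. ∎

## Appendix B: Proof of Theorem 5

Put $B_j=\Psi_j'(u^j)^*$ and $\tilde B_j=\Psi_j'(\tilde u^j)^*$. Linearizing (3) at $v=u^j$ gives $\|B_j^{-1}\|\le e^{g_j}$. It follows from (7) that $\|u^{*j}\|\le P$. Since $\|B_j-\tilde B_j\|\le\tau C_F\varepsilon\le1/(2K)$, the operator $\tilde B_j$ is invertible as well.

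Let $\xi^j$ be the perturbed adjoint minus the exact one. Then $\xi^n=0$ and
$$B_j\xi^{j-1}=\xi^j+\tau(u^j-\tilde u^j)+(B_j-\tilde B_j)\big(u^{*(j-1)}+\xi^{j-1}\big).$$
Therefore
$$(1-K\tau C_F\varepsilon)\|\xi^{j-1}\|\le e^{g_j}\big(\|\xi^j\|+\tau\varepsilon(1+C_FP)\big).$$
Iterate this inequality and use $(1-K\tau C_F\varepsilon)^n\ge1-KTC_F\varepsilon\ge\frac12$. The gradient error is $-\xi^0$, so the bound follows. ∎
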